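# With $k$ Gradients per Step, the Optimal Timescale Ratio in Nonconvex-PŁ Games is $\kappa^{2k/(2k-1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the $\kappa^2$ timescale barrier in nonconvex-PŁ (NC-PŁ) min-max games specific to gradient descent ascent, or does it also constrain extragradient methods? We study methods with constant, bounded coefficients that evaluate $k$ gradients per iteration and keep only the current iterate. This family contains extragradient, Lookahead and explicit Runge–Kutta schemes. For every fixed $k$, its critical timescale ratio is $\Theta(\rho_k)$, where $\rho_k=\kappa^{2k/(2k-1)}$. Below this order, every such method stays away from stationarity forever on a noiseless game of dimension $O(k)$. Above it, an extragradient method with a long primal extrapolation converges. The optimal complexity for Moreau-envelope stationarity is $\Theta(\rho_k\ell\Delta\varepsilon^{-2}+\kappa\rho_k\ell\Delta\sigma^2\varepsilon^{-4})$. One extra gradient thus lowers $\kappa^2$ to $\kappa^{4/3}$, but no fixed number of gradients matches Smoothed-AGDA.

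## 1 Introduction

In an NC-PŁ game, the inner maximization satisfies a Polyak–Łojasiewicz inequality, and the goal is a stationary point of $\Phi(x)=\max_y f(x,y)$. Ha (2026) recently proved that stochastic gradient descent ascent (SGDA) can circle forever in such games unless its ascent step is $\Omega(\kappa^2)$ times its descent step. The resulting deterministic complexity is $\Theta(\kappa^2\varepsilon^{-2})$. Smoothed-AGDA, which carries an auxiliary vector between iterations, needs only $O(\kappa\varepsilon^{-2})$ gradients (Yang et al., 2022), and this is optimal (Pan and Li, 2026).

The usual cure for cycling carries no such vector. It evaluates gradients at look-ahead points, as the extragradient method does (Korpelevich, 1976). We therefore ask:

> *How much timescale separation remains necessary when each iteration may evaluate $k$ gradients?*

**Contributions.** We determine the answer for every $k$.

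(i) **Optimal timescale ratio.** The critical ratios for $k=1,2,3,\dots$ have orders $\kappa^2,\kappa^{4/3},\kappa^{6/5},\dots$. The lower bound allows coefficients of either sign and different look-ahead rules for the two players.

(ii) **Tight complexity.** We prove matching upper and lower bounds for both the deterministic and the stochastic term, over all step sizes and batch sizes.

(iii) **PŁ completion.** A smooth game that satisfies the inner PŁ inequality only at the queried points extends to a global NC-PŁ game with the same gradients there. The extension loses only universal constants.

Sections 2–4 give the background, setup and results. Section 5 presents the completion lemma, and Sections 6–7 construct the hard instances. The appendices contain all proofs.

## 2 Related work

**NC-PŁ games.** Nouiehed et al. (2019) analyzed multi-step ascent. Yang et al. (2022) analyzed alternating SGDA and Smoothed-AGDA, building on Zhang et al. (2020). Cho and Yun (2023) asked whether SGDA needs ratio $\kappa^2$. Ha (2026) proved that it does, following a continuous-time cycle of Mourrat (2026). Ha's paper is the closest to ours, and we take from it the division into two ratio regimes, the corridor instance and the use of fresh coordinates to record noise. It treats non-increasing schedules for SGDA, whereas we treat constant steps for a larger family.

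**Extragradient methods** approximate a proximal step by fixed-point iteration (Nemirovski, 2004; Azizian et al., 2020). Hsieh et al. (2020) and Diakonikolas et al. (2021) use extrapolation steps longer than the update step. For nonconvex-strongly-concave games, Mahdavinia et al. (2022) proved an $O(\kappa^2\varepsilon^{-2})$ bound for extragradient. They showed that it is tight for their step sizes, and proved $\Omega(\kappa\varepsilon^{-2})$ for general step sizes. We know of no earlier bound for extragradient methods in NC-PŁ games with an exponent strictly between one and two.

**Lower-bound techniques.** Interpolation theorems reduce the construction of a hard function to conditions at the queried points (Taylor et al., 2017; Rubbens and Hendrickx, 2024). Our completion lemma plays this role for the inner PŁ inequality, and uses the regularization of Lasry and Lions (1986). Goujaud et al. (2023) used rotationally symmetric cycles against the heavy-ball method. We combine rotational symmetry with a resisting oracle (Nemirovsky and Yudin, 1983) that acts inside a single iteration.

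## 3 Problem setup

We consider $\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)$. A function is *$\ell$-smooth* if its full gradient is $\ell$-Lipschitz.

**Assumption 3.1 (Smoothness and NC-PŁ).** The game $f$ is $\ell$-smooth, the maximum $\Phi(x)$ is attained for every $x$, and $\frac12\|\nabla_yf\|^2\ge\frac{\ell}{\kappa}(\Phi-f)$ everywhere, where $\kappa\ge1$.

**Assumption 3.2 (Initialization).** The quantities $\Phi(x_0)-\inf\Phi$, $\ \Phi(x_0)-f(x_0,y_0)$ and $\|\nabla_xf(x_0,y_0)\|^2/\ell$ are at most $\Delta$.

**Assumption 3.3 (Oracle).** Each call uses a fresh sample and returns an unbiased estimate of $\nabla f$ with variance at most $\sigma^2$.

Let $\mathcal C(\ell,\kappa,\Delta,\sigma)$ be the class of these instances. Up to constants, it is the class on which Ha (2026, Appendix E) compares SGDA with Smoothed-AGDA.

**$k$-stage methods.** From $(x_t,y_t)$, the method queries the points

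$$x^i=x_t-\sum_{j<i}a_{ij}g_j,\qquad y^i=y_t+\sum_{j<i}b_{ij}h_j,\qquad i=1,\dots,k,$$

where $(g_i,h_i)$ averages $B$ oracle calls at $(x^i,y^i)$. It then sets

$$x_{t+1}=x_t-\frac{\eta}{\rho}\sum_ip_ig_i,\qquad y_{t+1}=y_t+\eta\sum_iq_ih_i,\qquad \sum_ip_i=\sum_iq_i=1 .$$

The step $\eta>0$, ratio $\rho\ge1$ and batch size $B\ge1$ are unrestricted. The other coefficients are real numbers with

$$\ell|a_{ij}|,\ \ell|b_{ij}|,\ |p_i|,\ |q_i|\le K,$$

where $K\ge1$ is any fixed constant. All coefficients may depend on the problem parameters and the horizon, but not on $t$. Simultaneous SGDA has one stage, while alternating SGDA and extragradient have two. Throughout, $c,C,\kappa_0$ denote positive constants depending at most on $k$ and $K$.

**Minimax complexity.** The outer objective is $\ell$-weakly convex and $\ell(1+\kappa)$-smooth (for the latter, see Ha, 2026, Lemma B.2). Following Davis and Drusvyatskiy (2019), we measure stationarity through the Moreau envelope

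$$M(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}.$$

Its minimizer $\hat x$ satisfies $\nabla M(x)=2\ell(x-\hat x)=\nabla\Phi(\hat x)$. For a $k$-stage method $\mathsf A$, define

$$\mathcal R_T(\mathsf A)=\sup_{\mathcal C(\ell,\kappa,\Delta,\sigma)}\frac1T\sum_{t<T}\mathbb E\|\nabla M(x_t)\|^2,\qquad N_{\varepsilon,k}=\inf_{\mathsf A,T}\{kBT:\mathcal R_T(\mathsf A)\le\varepsilon^2\}.$$

## 4 Main results

Write $\rho_k=\kappa^{2k/(2k-1)}$.

**Theorem 4.1 (Complexity of $k$-stage methods).** *For $\kappa\ge\kappa_0$, $\sigma\ge0$ and $\varepsilon^2\le c\ell\Delta/\kappa$,*

$$N_{\varepsilon,k}\asymp\frac{\rho_k\ell\Delta}{\varepsilon^2}+\frac{\kappa\rho_k\ell\Delta\sigma^2}{\varepsilon^4}.$$

*No $k$-stage method with $\rho\le c\rho_k$ reaches this accuracy at any horizon, even when $\sigma=0$.*

The upper bound extrapolates only the minimizing player:

$$x^{i+1}=x_t-\frac{\lambda}{\ell}g_i,\qquad y^i=y_t,\qquad x_{t+1}=x_t-\frac{g_k}{2\rho\ell},\qquad y_{t+1}=y_t+\frac{h_k}{2\ell},\qquad\lambda=\frac{64\kappa}{\rho}.\tag{4.1}$$

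Its extrapolation step is of order $\kappa$ times its descent step.

**Theorem 4.2 (Upper bound).** *For $k\ge1$ and $\rho\ge2^{16}\rho_k$, method (4.1) satisfies $\mathcal R_T\le C(\rho\ell\Delta/T+\kappa\sigma^2/B)$, where $C$ is universal.*

**Table 1.** Bounds in NC-PŁ games with $\ell=\Delta=1$. The last four rows are Theorem 4.1.

| Method | Criterion | Critical ratio | Oracle calls |
|---|---|---|---|
| SGDA (Ha, 2026) | averaged $\nabla\Phi$ | $\kappa^2$ | $\Theta(\kappa^2\varepsilon^{-2}+\kappa^4\sigma^2\varepsilon^{-4})$ |
| Smoothed-AGDA (Yang et al., 2022) | $\nabla M$ | – | $O(\kappa\varepsilon^{-2}+\kappa^2\sigma^2\varepsilon^{-4})$ |
| Deterministic (Pan and Li, 2026) | $\nabla\Phi$ | – | $\Omega(\kappa\varepsilon^{-2})$ |
| One stage | $\nabla M$ | $\kappa^2$ | $\Theta(\kappa^2\varepsilon^{-2}+\kappa^3\sigma^2\varepsilon^{-4})$ |
| Two stages | $\nabla M$ | $\kappa^{4/3}$ | $\Theta(\kappa^{4/3}\varepsilon^{-2}+\kappa^{7/3}\sigma^2\varepsilon^{-4})$ |
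| Three stages | $\nabla M$ | $\kappa^{6/5}$ | $\Theta(\kappa^{6/5}\varepsilon^{-2}+\kappa^{11/5}\sigma^2\varepsilon^{-4})$ |
| $k$ stages | $\nabla M$ | $\rho_k$ | $\Theta(\rho_k\varepsilon^{-2}+\kappa\rho_k\sigma^2\varepsilon^{-4})$ |

**The stationarity criterion.** Smoothed-AGDA obtains its outer-gradient guarantee through a final conversion that approximates $\hat x$. The same conversion applies to (4.1) at the same additive cost (Appendix A.4), so $\nabla M$ compares the methods on equal terms. The ratio obstruction holds for both $\nabla M$ and $\nabla\Phi$. If one instead averages $\|\nabla\Phi(x_t)\|^2$ with no conversion, Ha's lower bound persists for every $k$ and hides the benefit of a smaller ratio.

**Proposition 4.3.** *Let $\kappa\ge\kappa_0$ and $\varepsilon^2\le c\ell\Delta$. If a $k$-stage method has $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\le\varepsilon^2$ on every instance, then $BT\ge c(\kappa^2\ell\Delta\varepsilon^{-2}+\kappa^4\ell\Delta\sigma^2\varepsilon^{-4})$.*

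## 5 Checking inner PŁ only at the queries

The main difficulty in building an NC-PŁ instance is that its inner inequality must hold globally. The following lemma reduces this requirement to the points that the method visits.

**Lemma 5.1 (PŁ completion).** *There is a universal $\ell_0\ge1$ with the following property. Let $L\ge1$, let $f_0(x,y)$ be $1$-smooth, and let $\Phi(x)\ge f_0(x,y)$ be convex and $L$-smooth. Suppose that*

$$\|\nabla_yf_0\|^2\ge(\Phi-f_0)/L\qquad\text{on a nonempty set }Z .$$

*Then there is a game $f(x;y,\theta)$, with extra inner variables $\theta\in\mathbb R^{d_x+1}$ and outer objective $\Phi$, that satisfies Assumption 3.1 with $\ell=\ell_0$ and $\kappa=\ell_0^2L$. For every $z\in Z$, it has $f(z,0)=f_0(z)$ and $\nabla f(z,0)=(\nabla f_0(z),0)$.*

The variables $\theta$ provide an ascent path from every point to the value $\Phi(x)$. We flatten that path near $Z$, where the gradient in $y$ already supplies the PŁ inequality.

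**Normalization.** Replacing $f(z)$ by $Af(z/s)$ and rescaling the steps preserves $\kappa$, $\rho$, $\ell\eta$, $\ell a_{ij}$, $\ell b_{ij}$ and the ratios of $\sigma^2$, $\|\nabla M\|^2$ and $\|\nabla\Phi\|^2$ to $\ell\Delta$. In all lower-bound constructions we therefore fix

$$\ell=\ell_0,\qquad\Delta=4,\qquad L=\kappa/\ell_0^2,\qquad\kappa\ge\kappa_0 .$$

In particular, $|a_{ij}|,|b_{ij}|\le K$.

Call $(f_0,\Phi_0,Z)$ a *$\gamma$-trap* if $f_0$ is $1$-smooth, $\Phi_0(x)\ge\max\{0,f_0(x,y)\}$ is convex and $L$-smooth, and

$$\|\nabla_yf_0\|^2\ge\gamma^2+(\Phi_0-f_0)/L\qquad\text{on }Z .$$

The slack $\gamma^2$ lets us add an outer gradient that the method never observes.

**Lemma 5.2 (Traps give hard instances).** *Run a method on a $\gamma$-trap from $z_0=(x_0,y_0)\in Z$, possibly with additive noise. There is a game satisfying Assumption 3.1, with the same noise, on which*

$$\|\nabla\Phi(x_t)\|^2\ge L^2\gamma^2,\qquad\|\nabla M(x_t)\|^2\ge\tfrac49L\gamma^2$$

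*for as long as the queries on $f_0$ stay in $Z$. Its initial gaps are at most $\Phi_0(x_0)+|f_0(z_0)|+L\gamma^2$, and its initial primal gradient has norm $\|\nabla_xf_0(z_0)\|$.*

**Lemma 5.3 (Traps in the inner variable).** *There is a universal $\delta>0$ with the following property. Let $\varphi(y)$ be $\delta$-smooth and let $0<\gamma\le L^{-1/2}$. Suppose that $\|\nabla\varphi\|=\gamma$ and $|\varphi|\le\delta L\gamma^2$ on $Z$. Then some $(\gamma/2)$-trap agrees with $\varphi$ near $Z$, and the resulting game satisfies Assumption 3.2.*

## 6 The high-ratio lower bound

The next bound holds for every ratio, and Theorem 4.2 matches it once $\rho\ge2^{16}\rho_k$.

**Theorem 6.1 (High-ratio lower bound).** *For $\kappa\ge\kappa_0$, every $k$-stage method satisfies*

$$\mathcal R_T\ge c\min\Big\{\ell\Delta,\ \max\Big\{\frac{\rho\ell\Delta}{T},\sqrt{\frac{\kappa\rho\ell\Delta\sigma^2}{BT}}\Big\}\Big\}.$$

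### 6.1 The instance for unstable step sizes

A long ascent step leaves room for the function to fall between consecutive clusters of queries. The method then sees a constant slope but gains no height.

**Lemma 6.2.** *There is a constant $\bar\eta$ such that, if $\eta>\bar\eta$, some noiseless instance with $(d_x,d_y)=(2,4)$ has $\|\nabla M(x_t)\|^2\ge c$ and $\|\nabla\Phi(x_t)\|^2\ge c\kappa$ for all $t$.*

### 6.2 The instances for stable step sizes

Short steps are slow on a corridor of constant slope.

**Lemma 6.3.** *Some noiseless instance has $\|\nabla M(x_t)\|^2\ge c\min\{1,\rho/(\eta T)\}$ for all $t<T$.*

Longer steps admit more noise. We let each sample displace a new coordinate onto a lower plateau, and choose the slope so that ascent exactly repays this loss.

**Lemma 6.4.** *Let $\eta\le\bar\eta$ and $\beta=\min\{1,\kappa\eta\sigma^2/B\}$. On some instance, with probability at least $1/2$, all $t<T$ satisfy $\|\nabla M(x_t)\|^2\ge c\beta$ and $\|\nabla\Phi(x_t)\|^2\ge c\kappa\beta$.*

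## 7 The low-ratio lower bound

### 7.1 A rotating game

Let $m=k+1$, $x\in\mathbb C^m\cong\mathbb R^{2m}$ and $y\in\mathbb R^m$. Products, exponentials and conjugates are taken coordinatewise, and $\langle\cdot,\cdot\rangle$ is the real inner product. The inner player rotates each outer coordinate:

$$f_E(x,y)=\sum_{n=1}^m\operatorname{Re}u_n+E(u),\qquad u=e^{-\mathrm iy}x .$$

Here $E$ is a smooth perturbation. The gradients are

$$\nabla_xf_E=e^{\mathrm iy}\big(\mathbf 1+\nabla E(u)\big),\qquad\nabla_yf_E=\operatorname{Im}u+\operatorname{Im}\big(\overline{\nabla E(u)}\,u\big).\tag{7.1}$$

Near the origin, the inner gap will be $O(\|x\|+1/\kappa)$. To expose a violation of PŁ, a method must therefore find a point where $\|x\|$ is large and $\nabla_yf_E$ is small. We choose $E$ so that $k$ queries cannot do this accurately.

Call a method *$\nu$-small* if it uses exact gradients and $|a_{ij}|,|b_{ij}|,\eta,\rho^{-1/2}\le\nu$. Below, $\nu$ is a sufficiently small constant. A rescaling will reduce the general case to this one.

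**Lemma 7.1 (Resisting one iteration).** *For every $\nu$-small method there is a $C$-smooth $E$, with $E(0)=0$ and $\nabla E(0)=0$, such that the iteration started at $(0,0)$ on $f_E$ satisfies*

$$\|h_i\|\ge c\|x^i\|^k,\qquad(h_i)_m=0,\qquad i=1,\dots,k .$$

A query close to an earlier one inherits its inner gradient. A query at distance $d$ from all earlier ones leaves room to change that gradient by $d\|x^i\|$. Each additional stage therefore gains at most one power of $\|x^i\|$.

### 7.2 From one iteration to the lower bound

We next move the starting point by $O(\rho^{-1/2})$ so that one iteration is exactly a symmetry of $f_E$. Every later iteration is then a rotated copy of the first.

**Lemma 7.2 (A rotating orbit).** *For this $E$, there is an initialization from which every query $(x,y)$ of every iteration satisfies*

$$\|x\|\le C\big(\max|a_{ij}|+\rho^{-1/2}\big)\le\tfrac12,\qquad\|\nabla_yf_E(x,y)\|^2\ge c\big(\|x\|^{2k}+\rho^{-1}\big).$$

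The PŁ constant along this orbit is thus at least of order

$$\min_{s>0}\frac{s^{2k}+\rho^{-1}}{s}\asymp\rho^{-(2k-1)/(2k)} .$$

This exceeds $1/\kappa$ precisely when $\rho\lesssim\rho_k$, and Lemma 5.1 makes the inequality global.

**Theorem 7.3 (Necessity of ratio $\rho_k$).** *Let $\kappa\ge\kappa_0$. For every $k$-stage method with $\rho\le c\rho_k$, there is a noiseless instance with $d_x\le2k+4$, $d_y\le3k+6$ and convex $\Phi$ such that*

$$\|\nabla\Phi(x_t)\|^2\ge c\ell\Delta,\qquad\|\nabla M(x_t)\|^2\ge c\ell\Delta/\kappa\qquad\text{for all }t\ge0 .$$

*The same conclusion holds if $\rho\le c\kappa^2$ and $\ell\max|a_{ij}|\le c\kappa/\rho$.*

The second statement shows that the long extrapolation in (4.1) is necessary. Classical extragradient has $a_{21}=\eta/\rho$ and $b_{21}=\eta$, so it still needs $\rho=\Omega(\kappa^2)$.

## 8 Conclusion

The $\kappa^2$ ratio of SGDA is the first term of the exact sequence $\kappa^{2k/(2k-1)}$. Each added gradient lowers the exponent, and $O(\log\kappa)$ stages bring (4.1) within a logarithmic factor of Smoothed-AGDA. Any fixed number of stages loses a power of $\kappa$.

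Our lower bounds assume constant coefficients bounded by $K$. They do not cover schedules or finite-difference schemes with large cancelling weights. We also do not show that the orbit attracts nearby trajectories, as Ha's does.

## References

- W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. AISTATS, 2020.
- H. Cho, C. Yun. SGDA with shuffling: faster convergence for nonconvex-PŁ minimax optimization. ICLR, 2023.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
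- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively. NeurIPS, 2020.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
- T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
- P. Mahdavinia, Y. Deng, H. Li, M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. arXiv:2210.09382, 2022.
- Mourrat, 2026. A periodic orbit of the descent-ascent flow in a PŁ-PŁ game, as cited in Ha (2026, Section 6).
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. SIAM J. Optim., 2004.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
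- M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
- S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
- A. Rubbens, J. Hendrickx. A constraint-based approach to function interpolation. arXiv:2405.08405, 2024.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
- J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.

## A Proof of main results

Throughout the appendices, $\chi:\mathbb R\to[0,1]$ is a fixed smooth non-increasing function, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

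### A.1 Proof of Theorem 4.1

Suppose $\mathcal R_T\le\varepsilon^2\le c\ell\Delta/\kappa$. Theorem 7.3 forces $\rho>c\rho_k$. Theorem 6.1 gives $T\ge c\rho\ell\Delta/\varepsilon^2$ and $BT\ge c\kappa\rho\ell\Delta\sigma^2/\varepsilon^4$, which proves the lower bound.

For the upper bound, apply Theorem 4.2 with $\rho=2^{16}\rho_k$, $T=\lceil C\rho\ell\Delta/\varepsilon^2\rceil$ and $B=1+\lceil C\kappa\sigma^2/\varepsilon^2\rceil$. ∎

### A.2 Proofs of Theorem 6.1 and Proposition 4.3

If $\eta>\bar\eta$, Lemma 6.2 proves Theorem 6.1 and rules out the hypothesis of Proposition 4.3. Assume $\eta\le\bar\eta$. Theorem 6.1 then follows from Lemmas 6.3 and 6.4, because

$$\max\Big\{\frac{\rho}{\eta T},\frac{\kappa\eta\sigma^2}{B}\Big\}\ge\max\Big\{\frac{\rho}{\bar\eta T},\sqrt{\frac{\kappa\rho\sigma^2}{BT}}\Big\}.$$

For Proposition 4.3, apply Lemma 5.3 with $\gamma=L^{-1/2}$, $\varphi(y)=\gamma y$, $Z=\{|y|\le\delta L\gamma\}$ and $y_0=0$. The queries of iteration $t$ satisfy $|y|\le\gamma(t\eta+kK)$, so they lie in $Z$ for $t\le\delta L/(2\eta)$. These iterates have $\|\nabla\Phi(x_t)\|^2\ge L/4$, and hence $T\ge c\kappa^2/(\eta\varepsilon^2)$.

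Lemma 6.4 gives $B\ge\max\{1,c\kappa^2\eta\sigma^2/\varepsilon^2\}$. Multiplying the two bounds finishes the proof. ∎

### A.3 Proof of Theorem 7.3

By Lemma 6.2, we may assume $\eta\le\bar\eta$. For a small constant $\omega$, set

$$f_0(x,y)=\omega\,\chi(\|x\|^2)\,f_E(x,y/\nu),\qquad\Phi_0(x)=\sqrt{\|x\|^2+L^{-2}} .$$

While $\|x\|\le\frac12$, the run on $f_0$, written in the variables $(x,y/\nu)$, is a run on $f_E$. That run has coefficients $\omega a_{ij}$ and $\omega b_{ij}/\nu^2$, step $\omega\eta/\nu^2$ and ratio $\rho/\nu^2$. It is $\nu$-small when $\omega$ is small, and we take $E$ from Lemma 7.1 for this method.

The smoothness bound on $E$ does not depend on the method. We can therefore fix $\omega$ in advance so that, in addition, $f_0$ is $1$-smooth, $|f_0|\le\|x\|$ and $\|\nabla_xf_0\|\le1$. The function $\Phi_0$ is convex and $L$-smooth, and $0\le\Phi_0-f_0\le2\|x\|+1/L$.

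Let $Z$ be the set of all queries from the initialization in Lemma 7.2. Then $(f_0,\Phi_0,Z)$ is a $(1/L)$-trap provided that

$$\|\nabla_yf_0\|^2\ge\frac2L\Big(\|x\|+\frac1L\Big)\quad\text{on }Z.\tag{A.1}$$

With $s=\rho^{-1/(2k)}\le1$, Lemma 7.2 gives

$$\|\nabla_yf_0\|^2\ge c\big(\|x\|^{2k}+s^{2k}\big)\ge\tfrac c2\,s^{2k-1}(\|x\|+s)\quad\text{on }Z .$$

If $\rho/\rho_k$ is small enough, then $\frac c2s^{2k-1}\ge2/L$ and $s\ge s^{2k-1}\ge1/L$. This proves (A.1).

Under the theorem's second hypothesis, use $\|\nabla_yf_0\|^2\ge c/\rho$ instead. By Lemma 7.2, $\rho$ times the right side of (A.1) is at most $C(\rho\max|a_{ij}|/L+\sqrt\rho/L+\rho/L^2)$. That hypothesis makes this quantity as small as needed.

Lemma 5.2 now gives $\|\nabla\Phi(x_t)\|^2\ge1$ and $\|\nabla M(x_t)\|^2\ge4/(9L)$ for all $t$, with initial gaps at most $4$. Its construction has convex $\Phi$, $d_x=2m+2$ and $d_y=m+d_x+1$. ∎

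### A.4 Proof of Theorem 4.2

We adapt the potential of Zhang et al. (2020) and Yang et al. (2022), and then use a Moreau-envelope argument as in Lin et al. (2020). Scale to $\ell=1$, and write $\alpha=1/(2\rho)$ and $s^2=\sigma^2/B$. The hypothesis on $\rho$ gives $\lambda\le\frac12$ and $\lambda^{2k}\le1/(16\rho)$.

**Envelopes.** Define

$$\psi(x,y)=\min_u\Big\{f(u,y)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad P(x)=\min_w\Big\{\Phi(w)+\frac{\|w-x\|^2}{2\lambda}\Big\}\ge\psi(x,y).$$

Let $u,w$ be the minimizers and let $(g,h)=\nabla f(u,y)$. Then $u=x-\lambda g$, $\nabla\psi=(g,h)$ and $\nabla P=(x-w)/\lambda$. The maps $(x,y)\mapsto(u,y)$, $x\mapsto w$ and $x\mapsto\hat x$ are $2$-Lipschitz. Thus $\psi$ is $2$-smooth, $P$ is $(3/\lambda)$-smooth and $M$ is $6$-smooth.

Strong convexity, $\psi\le P$ and inner PŁ give

$$\frac{\|u-w\|^2}{4\lambda}\le\Phi(u)+\frac{\|u-x\|^2}{2\lambda}-P(x)\le\Phi(u)-f(u,y)\le\frac\kappa2\|h\|^2 .$$

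Hence $b:=\nabla P-g=(u-w)/\lambda$ satisfies $\|b\|^2\le\rho\|h\|^2/32$.

**Extrapolation error.** Condition on the current iterate $(x,y)$. The map $x'\mapsto x-\lambda\nabla_xf(x',y)$ is a $\lambda$-contraction with fixed point $u$, and $\|x^1-u\|=\lambda\|g\|$. Minkowski's inequality gives $(\mathbb E\|x^k-u\|^2)^{1/2}\le\lambda^k\|g\|+s$. Therefore $e=(e_x,e_y):=(g_k-g,h_k-h)$ satisfies

$$\mathbb E\|e\|^2\le(\lambda^k\|g\|+2s)^2\le\frac{\|g\|^2}{8\rho}+8s^2.\tag{A.2}$$

**Descent.** Let $V=2P-\psi\ge\inf\Phi$. Since $(3/\lambda+1)\alpha\le\frac12$, smoothness gives

$$\begin{aligned}V^+-V&\le-\alpha\langle g+2b,g_k\rangle+\tfrac\alpha2\|g_k\|^2-\tfrac12\langle h,h_k\rangle+\tfrac14\|h_k\|^2\\&=\tfrac\alpha2\big(\|2b-e_x\|^2-\|g+2b\|^2\big)+\tfrac14\big(\|e_y\|^2-\|h\|^2\big)\\&\le-\tfrac\alpha4\|g\|^2+6\alpha\|b\|^2-\tfrac14\|h\|^2+\tfrac12\|e\|^2 .\end{aligned}$$

Put $J=\|g\|^2/\rho+\|h\|^2$. The bound on $b$ and (A.2) yield $\mathbb E[V^+-V]\le-J/16+4s^2$. Since $P\le\Phi$ and $\psi\ge f-\lambda\|\nabla_xf\|^2$, Assumption 3.2 gives $V_0-\inf\Phi\le3\Delta$. Thus

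$$\frac1T\sum_{t<T}\mathbb EJ_t\le\frac{48\Delta}{T}+64s^2.\tag{A.3}$$

**The Moreau gradient.** Let $v=\nabla M(x)=\nabla\Phi(\hat x)$. Weak convexity of $f(\cdot,y)$ and of $\Phi$ gives

$$\begin{aligned}\Phi(\hat x)&\ge f(u,y)+\langle g,\hat x-u\rangle-\tfrac12\|\hat x-u\|^2,\\ \Phi(u)&\ge\Phi(\hat x)+\langle v,u-\hat x\rangle-\tfrac12\|\hat x-u\|^2 .\end{aligned}$$

Add these inequalities, substitute $u-\hat x=v/2-\lambda g$, and apply inner PŁ:

$$\tfrac14\|v\|^2-\tfrac12\langle v,g\rangle+(\lambda-\lambda^2)\|g\|^2\le\tfrac\kappa2\|h\|^2 .$$

So $\langle v,g\rangle\ge\frac12\|v\|^2-\kappa\|h\|^2$. Combining this with $M(x^+)-M(x)\le-\alpha\langle v,g_k\rangle+3\alpha^2\|g_k\|^2$ and (A.2) gives

$$\mathbb E[M(x^+)-M(x)]\le-\tfrac\alpha4\|v\|^2+C\alpha(\kappa J+s^2).$$

Sum over $t$, and use (A.3), $M(x_0)-\inf M\le\Delta$ and $\kappa\le\rho$. ∎

**Conversion to a small outer gradient.** For a random pair $(x,y)$, let $\mathcal E=\mathbb E[\|\nabla_xf\|^2+\kappa\|\nabla_yf\|^2]$. Following Yang et al. (2022), Ha (2026, proof of Proposition E.1) shows that $n$ conversion steps of size $\tau\le1/486$ return $x'$ with

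$$\mathbb E\|x'-\hat x\|^2\le C\big(1-\tfrac{\tau}{2\kappa}\big)^n\mathcal E+C\kappa\tau\sigma^2 .$$

For a uniformly chosen iterate with the parameters of Appendix A.1, (A.3) gives $\mathcal E\le C\kappa\rho\,\mathbb EJ\le C\kappa^2\varepsilon^2$. Take $\tau=\min\{1/486,\varepsilon^2/(\kappa^3\sigma^2)\}$. Since $\Phi$ is $2\kappa$-smooth, $O((\kappa+\kappa^4\sigma^2\varepsilon^{-2})\log2\kappa)$ further calls give $\mathbb E\|\nabla\Phi(x')\|^2\le C\varepsilon^2$.

## B Proofs of the completion lemmas

Constants in this appendix are universal. We write $\|\nabla^2\phi\|$ for the local Lipschitz constant of $\nabla\phi$, for which the product and chain rules hold as inequalities. We use three elementary facts.

**(F1)** If $S\ge0$ is $A$-smooth, then $\|\nabla S\|^2\le2AS$. Hence $\sqrt S$ is $\sqrt A$-Lipschitz, and $\|\nabla^2\sqrt S\|\le A/\sqrt S$ where $S>0$.

**(F2)** Let $N$ be closed and $|\phi|\le A\operatorname{dist}(\cdot,N)^2$. Suppose that $\|\nabla\phi\|\le A\operatorname{dist}(\cdot,N)$ and $\|\nabla^2\phi\|\le A$ off $N$. Then $\phi$ is $A$-smooth and $\nabla\phi=0$ on $N$. Indeed, a segment either avoids $N$, in which case we integrate along it, or meets $N$, in which case the gradient bound applies at both ends.

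**(F3)** For nonempty $Z$, there is a $4$-smooth $D$ with $\operatorname{dist}(\cdot,Z)^2\le D\le2\operatorname{dist}(\cdot,Z)^2$. Take the Lasry–Lions regularization

$$D(z)=\sup_u\{\operatorname{dist}(u,Z)^2-2\|u-z\|^2\}.$$

The two bounds follow from the choice $u=z$ and the triangle inequality. The function $\phi(u)=2\|u\|^2-\operatorname{dist}(u,Z)^2$ is $2$-strongly convex, so its conjugate $\phi^*$ is convex and $\frac12$-smooth. Smoothness follows from $D(z)=\phi^*(4z)-2\|z\|^2$.

### B.1 Proof of Lemma 5.1

By continuity, we may assume $Z$ is closed. Write $z=(x,y)$ and $G=\Phi-f_0\ge0$.

**Step 1: an ascent path from every point.** Define

$$H(x,y)=\min_u\{G(u,y)+\|u-x\|^2\}\ge0 .$$

The objective is $1$-strongly convex and $4L$-smooth in $u$, and its minimizer $u(x,y)$ is $3$-Lipschitz. Thus $\nabla H=(2(x-u),-\nabla_yf_0(u,y))$ is $C$-Lipschitz, with no dependence on $L$. For $\theta=(v,w)\in\mathbb R^{d_x}\times\mathbb R$, set

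$$Q=H(x+v,y)-\|v\|^2,\qquad W=\big(\sqrt{H(z)+w^2}-2w\big)^2,\qquad\tilde f(z,\theta)=f_0+Q-W .$$

Let $u=u(x+v,y)$, so that $\nabla_vQ=2(x-u)$. The difference $G-Q$ is the suboptimality of the point $x$ in the problem defining $H(x+v,y)$. Therefore

$$0\le G-Q\le2L\|x-u\|^2\le L\|\nabla_vQ\|^2,$$

and $G-Q=0$ at $v=\nabla_xG(z)/2$.

With $s=\sqrt{H+w^2}$, we have $W=H+5w^2-4ws$. By (F1), where $s>0$,

$$|ws|\le s^2,\qquad\|\nabla(ws)\|\le Cs,\qquad\|\nabla^2(ws)\|\le C.$$

So $W$ is $C$-smooth, by (F2) if $s$ has zeros. The map $w\mapsto s-2w$ has slope in $[-3,-1]$. It therefore has a zero, and $W\le|\partial_wW|^2$.

Since $\Phi-\tilde f=(G-Q)+W$, the function $\tilde f$ attains $\max_\theta\tilde f(z,\theta)=\Phi(x)$ for every $z$. It is $C$-smooth, and

$$\tilde f(z,0)=f_0(z),\qquad\Phi-\tilde f\le L\|\nabla_\theta\tilde f\|^2,\qquad4\sqrt H\le\|\nabla_\theta\tilde f(z,0)\|\le C\sqrt H.\tag{B.1}$$

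The last bounds use $\nabla_\theta\tilde f(z,0)=(\nabla_xH,4\sqrt H)$ and (F1).

**Step 2: flattening near $Z$.** With $D$ from (F3), define

$$d=\sqrt{D(z)+\|\theta\|^2},\qquad n=\sqrt{d^2+H(z)},\qquad\Theta=\frac dn\,\theta,\qquad f(z,\theta)=\tilde f(z,\Theta),$$

where $\Theta=0$ on $N=\{d=0\}=Z\times\{0\}$. Note that $\operatorname{dist}(\cdot,N)\le d\le\sqrt2\operatorname{dist}(\cdot,N)$.

Off $N$, (F1) gives $\|\nabla(d/n)\|\le C/n$ and $\|\nabla^2(d/n)\|\le C/(dn)$. Since $\|\theta\|\le d\le n$, these bounds and (B.1) imply

$$\|\Theta\|\le\frac{d^2}n,\qquad\|\nabla\Theta\|\le\frac{Cd}n,\qquad\|\nabla^2\Theta\|\le\frac Cn,\qquad\|(\nabla_\theta\tilde f)(z,\Theta)\|\le Cn .$$

The chain rule now gives $|f-f_0|\le Cd^2$, $\|\nabla(f-f_0)\|\le Cd$ and $\|\nabla^2(f-f_0)\|\le C$. By (F2), $f$ is $C$-smooth and agrees with $f_0$ to first order on $N$.

For fixed $z$, the map $\theta\mapsto\Theta$ is continuous and radial, and $d/n\to1$ as $\|\theta\|\to\infty$. It is therefore onto, so $f$ attains the inner maximum $\Phi(x)$.

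**Step 3: inner PŁ.** The factor $d/n$ is nondecreasing in $\|\theta\|$. Hence the Jacobian of $\theta\mapsto\Theta$ is symmetric and at least $(d/n)I$, and off $N$,

$$\|\nabla_\theta f\|\ge\frac dn\,\|(\nabla_\theta\tilde f)(z,\Theta)\|.\tag{B.2}$$

Fix a small universal $c_1\le1$. If $d>c_1\sqrt H$, then $d/n\ge c_1/2$, and (B.1)–(B.2) give $\Phi-f\le CL\|\nabla_\theta f\|^2$.

If $d\le c_1\sqrt H$, then $\|(\nabla_\theta\tilde f)(z,\Theta)\|\ge4\sqrt H-Cd\ge n$. Thus $\|\nabla_\theta f\|\ge d$, which also holds trivially on $N$. Choose $(z',0)\in N$ within distance $d$ of $(z,\theta)$. Apply (F1) to the nonnegative $CL$-smooth function $\Phi-f$, then the hypothesis at $z'$, and then smoothness of $f$:

$$\begin{aligned}\sqrt{\Phi(x)-f(z,\theta)}&\le\sqrt L\,\|\nabla_yf_0(z')\|+C\sqrt L\,d\\&\le\sqrt L\,\|\nabla_yf(z,\theta)\|+C\sqrt L\,d\le C\sqrt L\,\|\nabla_{y,\theta}f(z,\theta)\| .\end{aligned}$$

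In both cases $\Phi-f\le CL\|\nabla_{y,\theta}f\|^2$. A large enough universal $\ell_0$ completes the proof. ∎

### B.2 Proof of Lemma 5.2

Add two outer coordinates $(s_1,s_2)$ on which $f_0$ does not depend, initialized at $s^0=(\gamma,\sqrt L\gamma)$. Set

$$\Phi=\Phi_0+\tfrac L2s_1^2+\tfrac12s_2^2 .$$

The added terms equal $L\gamma^2$ at $s^0$, so Lemma 5.1 applies on $Z\times\{s^0\}$. Initialize $\theta=0$ and keep the noise in the original coordinates.

While the queries lie in $Z$, the gradients in $s$ and $\theta$ vanish, and the other gradients are those of $f_0$. Hence $s$ stays at $s^0$. There $\partial_{s_1}\Phi=L\gamma$, and separability gives $\partial_{s_2}M=\frac{2\ell_0}{2\ell_0+1}\sqrt L\gamma\ge\frac23\sqrt L\gamma$. The initial bounds follow from $\Phi\ge0$. ∎

### B.3 Proof of Lemma 5.3

Take $\kappa_0$ large enough that $L\ge\delta^{-2}$, and let $R=\sqrt L\gamma\le1$. Then $\gamma\le\delta R$. Within distance $R$ of $Z$, we have $\|\nabla\varphi\|\le2\delta R$ and $|\varphi|\le3\delta R^2$.

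With $D$ from (F3), the cutoff $\chi(D/R^2)$ is supported in that region. Its first and second derivatives are bounded by $C/R$ and $C/R^2$. So $f_0=\varphi\,\chi(D/R^2)$ is $C\delta$-smooth, and $|f_0|\le\Phi_0:=3\delta R^2$.

For small $\delta$, $f_0$ is $1$-smooth and $(\Phi_0-f_0)/L\le6\delta\gamma^2\le\frac34\gamma^2$. This gives a $(\gamma/2)$-trap. The initial gaps are at most $6\delta+\frac14\le1$, and the primal gradient is zero. ∎

## C Proofs for the high-ratio lower bound

### C.1 Proof of Lemma 6.2

For a large constant $R\ge2kK$, the function $\zeta(s)=s\chi(s^2/R^2)$ is $\delta$-smooth, is supported in $[-R,R]$, and equals $s$ on $[-kK,kK]$. Set $\bar\eta=2R$, $\gamma=L^{-1/2}$ and

$$\varphi(y)=\gamma^2\sum_{t\in\mathbb Z}\zeta(y/\gamma-t\eta).$$

The summands have disjoint supports. From $y_0=0$, induction shows that the queries are $\gamma(t\eta+\sum_jb_{ij})$. At these points $\varphi'=\gamma$ and $|\varphi|\le kK\gamma^2\le\delta L\gamma^2$. Apply Lemmas 5.3 and 5.2. ∎

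### C.2 Proof of Lemma 6.3

Let $S=\eta T/\rho+kK+1$ and $G=(S+\frac12)^{-1/2}$. Take $f=\Phi(x)-y^2/2$ on $\mathbb R\times\mathbb R$, initialized at the origin, with

$$\Phi'(x)=\min\{0,\,-G+(x-GS)_+\}.$$

The initial outer gap is $G^2(S+\frac12)=1$, and the instance is admissible. By induction, all queries before time $T$ have $x\le G(S-1)$. Their proximal points $x+G/(2\ell_0)$ also lie where $\Phi'=-G$. Hence $|M'(x_t)|^2=G^2\ge c\min\{1,\rho/(\eta T)\}$. ∎

### C.3 Proof of Lemma 6.4

Assume $\sigma>0$, since otherwise there is nothing to prove. The set $\mathcal S=\{|b_{ij}|\}\cup\{\eta|q_j|\}$ has at most $k^2$ elements. Among the values $s=2^{-n}\eta\max_j|q_j|$ with $1\le n\le k^2+1$, choose one for which $(s,2s)$ misses $\mathcal S$. Since $1/k\le\max_j|q_j|\le K$, we have $s\asymp\eta$. The number $k'$ of indices with $\eta|q_j|\ge2s$ is at least one.

Fix a smooth even $\phi$ with $|\phi''|\le\delta$ that vanishes on $[-1,1]$ and equals a constant $\phi_\infty>0$ outside $(-2,2)$. For $y=(w,v)\in\mathbb R\times\mathbb R^d$ with $d=(kBT)^2$, define

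$$\tau=\frac{s\sigma}{B},\qquad\gamma^2=\frac{k'B\tau^2\phi_\infty}{\eta}\asymp\frac{\eta\sigma^2}{B},\qquad\varphi(w,v)=\gamma w-\tau^2\sum_{n=1}^d\phi(v_n/\tau).$$

If $L\gamma^2>1$, reduce $\sigma$ until $L\gamma^2=1$. In either case $L\gamma^2\ge c\beta$.

Each oracle call adds $\pm\sigma$, with a uniform sign, to a uniformly chosen coordinate of $\nabla_v\varphi$. With probability at least $\frac12$, no coordinate is chosen twice in $kBT$ calls. Work on this event, starting from $y_0=0$.

By induction over queries, every $|v_n|$ belongs to $\{0\}\cup(\sigma/B)\mathcal S$. This set misses $(\tau,2\tau)$, so $\nabla\varphi=(\gamma,0)$ at the query. Each $v_n$ is thus moved only by its own sample, which continues the induction.

A full iteration raises $\gamma w$ by $\eta\gamma^2$. It also places exactly $k'B$ new coordinates on the plateau, at total cost $k'B\tau^2\phi_\infty=\eta\gamma^2$. Hence $\varphi(y_t)=0$ for all $t<T$, and at every query

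$$|\varphi|\le kK\gamma^2+kB\tau^2\phi_\infty\le k(K+\bar\eta)\gamma^2\le\delta L\gamma^2 .$$

Apply Lemmas 5.3 and 5.2 to the deterministic set $Z=\{\nabla\varphi=(\gamma,0),\ |\varphi|\le\delta L\gamma^2\}$. ∎

## D Proofs for the low-ratio lower bound

Here $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\nu\le1$, which we choose last. Put $r=\rho^{-1/2}\le\nu$.

### D.1 Dependence on the starting point

Let $E$ be $C$-smooth with $\nabla E(0)=0$. Run one iteration of a $\nu$-small method on $f_E$ from $(z,0)$, where $\|z\|\le2\sqrt m\,r$. Denote its stage quantities by $x^i(z),y^i(z),u^i(z),g_i(z),h_i(z)$. Induction on $i$ in (7.1) gives

$$\|x^i(z)\|\le C(\max|a_{ij}|+r)\le C\nu,\qquad\|y^i(z)\|+\|h_i(z)\|+\|g_i(z)-\mathbf 1\|\le C\nu.\tag{D.1}$$

On this region $\nabla f_E$ is $C$-Lipschitz. A second induction therefore gives

$$x^i(z)-x^i(0)=z+O(\nu r),\qquad y^i(z)-y^i(0)=O(\nu r),$$

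and hence $u^i(z)-u^i(0)=z+O(\nu r)$. The map $u\mapsto\operatorname{Im}(\overline{\nabla E(u)}u)$ is $C\nu$-Lipschitz on $\|u\|\le C\nu$. Thus

$$h_i(z)=h_i(0)+\operatorname{Im}z+O(\nu r),\qquad x^i(z)=x^i(0)+O(r).\tag{D.2}$$

### D.2 Proof of Lemma 7.1

We construct $E=E_2+\dots+E_k$, with $E=0$ when $k=1$. Each $E_i$ will depend only on the first $i$ coordinates, and will vanish to first order at $u^1=0,u^2,\dots,u^{i-1}$. Adding it then changes neither the first $i-1$ gradients nor the first $i$ queries.

**Construction.** Suppose $E_2,\dots,E_{i-1}$ are fixed. They do not involve any coordinate $n\ge i$. In such a coordinate, (7.1) gives $(g_j)_n=1$ and $(h_j)_n=0$ for $j<i$. So $u^j_n=-\sum_la_{jl}$ for $j\le i$, independently of $n\ge i$.

Let $\Pi$ project onto the first $i$ coordinates. It follows that

$$\|u^i-u^j\|\le\sqrt m\,\|\Pi(u^i-u^j)\|\qquad(j<i),$$

and that some index $n\le i$ has $|u^i_n|\ge\|u^i\|/\sqrt m$.

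Let $d_i=\min_{j<i}\|\Pi(u^i-u^j)\|$. If $d_i=0$, set $E_i=0$. Otherwise $u^i\ne0$. Let $e$ be the unit vector whose only nonzero entry is $e_n=\mathrm iu^i_n/|u^i_n|$, and set

$$E_i(u)=\pm d_i\,\langle e,u-u^i\rangle\,\chi\big(\|\Pi(u-u^i)\|^2/d_i^2\big).$$

Its Hessian is universally bounded, and it vanishes to first order at the earlier queries. Its gradient at $u^i$ is $\pm d_ie$, which changes $(h_i)_n$ by $\mp d_i|u^i_n|$. One of the two signs therefore gives

$$\|h_i\|\ge d_i\|u^i\|/\sqrt m.\tag{D.3}$$

The final $E$ is $C$-smooth and does not involve coordinate $m=k+1$. Hence $(h_i)_m=0$ for all $i$.

**The lower bound.** For small $\nu$, (D.1) places every $u^i$ in the unit ball, where $\nabla_yf_E$ is a $C$-Lipschitz function of $u$. We prove by induction that there are constants $c_i>0$ with $\|h_j\|\ge c_i\|u^j\|^i$ for all $j\le i$. The case $i=1$ holds because $u^1=0$. For $i\ge2$, only $j=i$ needs proof.

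Let $s=\|u^i\|\le1$, and let $c'$ be small in terms of $c_{i-1}$. If $d_i>c's^{i-1}$, then (D.3) gives $\|h_i\|\ge c's^i/\sqrt m$.

Otherwise some $j<i$ has $\|u^i-u^j\|\le\sqrt m\,c's^{i-1}\le s/2$. Then

$$\|h_i\|\ge\|h_j\|-Cc's^{i-1}\ge c_{i-1}(s/2)^{i-1}-Cc's^{i-1}\ge2^{-i}c_{i-1}s^{i}.$$

This completes the induction. Finally, $\|u^i\|=\|x^i\|$. ∎

### D.3 Proof of Lemma 7.2

Let $\bar g=\sum_ip_ig_i$ and $\bar h=\sum_iq_ih_i$. We seek $z$ with

$$z-\eta r^2\bar g(z)=e^{\mathrm i\eta\bar h(z)}z.\tag{D.4}$$

The game is invariant under $(x,y)\mapsto(e^{\mathrm i\xi}x,y+\xi)$ for $\xi\in\mathbb R^m$, and the method commutes with these isometries. If (D.4) holds, the iterates from $(z,0)$ are therefore $(e^{\mathrm it\eta\bar h(z)}z,\ t\eta\bar h(z))$. The norms $\|x^i\|$ and $\|h_i\|$ are then the same in every iteration.

**Solving (D.4).** Write $\xi=\bar h(0)$. For each $n$, let $r_n$ be the root of $r_n(\xi_n+r_n)=r^2$ that has the sign of $\xi_n$, with $r_n=r$ if $\xi_n=0$. Then

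$$|r_n|\le r\le|\xi_n+r_n|,\qquad\vartheta_n:=\frac{r_n}{\xi_n+r_n}\in(0,1].$$

Parametrize $z_n=\mathrm ir_n(1+\zeta_n)$ with complex $|\zeta_n|\le\frac12$, so that $\|z\|\le2\sqrt m\,r$. Since $\sum p_i=\sum q_i=1$, (D.1) and (D.2) give

$$\bar g_n=1+O(\nu),\qquad\bar h_n=(\xi_n+r_n)\big(1+\vartheta_n\operatorname{Re}\zeta_n+O(\nu)\big),\qquad1-e^{\mathrm i\eta\bar h_n}=-\mathrm i\eta\bar h_n(1+O(\nu)).$$

Equation (D.4) says that the following continuous map vanishes:

$$\Psi_n(\zeta):=\frac{(1-e^{\mathrm i\eta\bar h_n})z_n}{\eta r^2}-\bar g_n=(1+\vartheta_n\operatorname{Re}\zeta_n)(1+\zeta_n)-1+O(\nu).$$

Write $\Psi_n=A_n\zeta_n+R_n(\zeta)$, where $A_n\zeta_n=\zeta_n+\vartheta_n\operatorname{Re}\zeta_n$. The real-linear map $A_n$ has $\|A_n^{-1}\|\le1$, and $|R_n|\le\frac14+C\nu\le\frac12$ for small $\nu$. So $\zeta\mapsto(-A_n^{-1}R_n(\zeta))_n$ maps the polydisc $\{\max_n|\zeta_n|\le\frac12\}$ into itself. Brouwer's theorem provides a fixed point, which solves (D.4).

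**Gradients on the orbit.** Lemma 7.1 gives $\xi_m=0$, so $r_m=r$ and $\operatorname{Im}z_m\ge r/2$. By (D.2),

$$\|h_i(z)\|\ge(h_i(z))_m\ge r/4 .$$

Using (D.2) and Lemma 7.1 once more,

$$\|x^i(z)\|^k\le C\big(\|x^i(0)\|^k+r\big)\le C\big(\|h_i(0)\|+r\big)\le C\big(\|h_i(z)\|+r\big)\le C\|h_i(z)\| .$$

These two estimates give $\|h_i(z)\|^2\ge c(\|x^i(z)\|^{2k}+\rho^{-1})$. The bound on $\|x^i(z)\|$ is (D.1), with $\nu$ small. ∎
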